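\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Law}{\operatorname{Law}}

\title[A short proof of the LDP for discrete $\beta$-ensembles]{A short proof of the global large deviation principle for discrete $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the large deviation principle of Dimitrov and Zhang for the empirical measures of discrete $\beta$-ensembles. We assume that the rescaled endpoints of the state space converge, and that the potentials are continuous, converge locally uniformly, and obey a logarithmic lower bound uniformly in the number of particles. This covers both regimes of the original theorem, including weakly confining potentials. Using quantile functions, we write the energy of a configuration as an integral over the unit square. The upper bound then follows from Helly's selection theorem and Fatou's lemma, and the lower bound from a truncation and dominated convergence.
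\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}\label{Section1}

Large deviation principles (LDPs) for the empirical measures of log-gases have been part of random matrix theory since the work of Ben Arous and Guionnet \cite{BG97}. For the {\em discrete $\beta$-ensembles} of Borodin, Gorin and Guionnet \cite{BGG17}, such a principle was proved by Dimitrov and Zhang \cite{DZ23}. The purpose of this paper is to give a simpler proof of their theorem.

Section \ref{Section1.1} contains background on the continuous models. The discrete models, the theorem and a comparison with earlier arguments are in Section \ref{Section1.2}.

\subsection{Continuous setting}\label{Section1.1}
Let $\M(\R)$ be the space of probability measures on $\R$ with the weak topology, which is metrizable. Throughout the paper we write
$$L(x)=\log(1+x^2).$$
The log-gas with inverse temperature $\beta>0$ and continuous potential $V$ has density on $\R^N$ proportional to $\prod_{i<j}|x_i-x_j|^{\beta}\prod_i e^{-\beta N V(x_i)/2}$. The large deviations of its empirical measure are described by the energy
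\begin{equation}\label{Energy}
E_V(\mu)=\iint_{\R^2}k_V(x,y)\,\mu(dx)\mu(dy),\qquad k_V(x,y)=\log\frac1{|x-y|}+\frac{V(x)+V(y)}2 .
\end{equation}
If $V-L$ is bounded below, then so is $k_V$ (see Lemma \ref{Kernel}), and $E_V$ is well defined with values in $(-\infty,\infty]$.

Quadratic potentials were treated in \cite{BG97}, general strongly confining ones in \cite[Theorem 2.6.1]{AGZ10}, and $N$-dependent ones in \cite{Fer08}. Hardy \cite{Har12} reached weakly confining potentials, for which $V-L$ need not tend to infinity, by stereographic projection. There are also general approaches to Gibbs measures with singular interactions, based on $\Gamma$-convergence \cite[Chapter 2]{Ser15} or on the Laplace principle \cite{DLR20,GZ19}. The LDPs in these three works are stated relative to powers of a fixed reference measure. They therefore do not apply as stated to the models below, in which the lattice depends on $N$ and on the particle.

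\subsection{Discrete setting and main results}\label{Section1.2}
Fix $\theta>0$, which plays the role of $\beta/2$. For each $N\geq1$ take $a_N\in\Z\cup\{-\infty\}$ and $b_N\in\Z\cup\{\infty\}$ with $a_N\le b_N$. The state space is
$$\WW_N=\{(\ell_1,\dots,\ell_N):\ \ell_i=\lambda_i+(N-i)\theta,\ \ \lambda_i\in\Z,\ \ a_N\le\lambda_N\le\dots\le\lambda_1\le b_N\}.$$
Every $\ell\in\WW_N$ satisfies the spacing condition
\begin{equation}\label{Spacing}
\ell_i-\ell_j\ge(j-i)\theta\qquad\text{for } i<j.
\end{equation}
The discrete $\beta$-ensemble with potential $V_N$ is the probability measure on $\WW_N$ given by
\begin{equation}\label{PDef}
\PP^\theta_N(\ell)=\frac1{Z_N}\prod_{1\le i<j\le N}Q_\theta(\ell_i-\ell_j)\prod_{i=1}^Ne^{-\theta NV_N(\ell_i/N)},\qquad Q_\theta(x)=\frac{\Gamma(x+1)\Gamma(x+\theta)}{\Gamma(x)\Gamma(x+1-\theta)},
\end{equation}
provided that the normalizing sum $Z_N$ is finite. We put $\mu[\ell]=N^{-1}\sum_{i=1}^N\delta_{\ell_i/N}$, and we write $\mu_N$ for the random measure $\mu[\ell]$ when $\ell$ has law $\PP_N^\theta$.

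\medskip
\noindent{\bf Assumption 1.} The limits $a=\lim a_N/N\in[-\infty,\infty)$ and $b=\lim b_N/N\in(-\infty,\infty]$ exist. We set $\Delta=[a,b+\theta]\cap\R$.

\medskip
\noindent{\bf Assumption 2.} The functions $V_N,V:\R\to\R$ are continuous, and $V_N\to V$ uniformly on compact sets. There are constants $\gamma>1/2$, $C\geq0$ and $N_0\ge2$ such that
\begin{equation}\label{Growth}
\theta NV_N(x)\ge\big(\gamma+(N-1)\theta\big)L(x)-CN\qquad\text{for all $x\in\R$ and $N\ge N_0$.}
\end{equation}

\medskip
Dividing (\ref{Growth}) by $\theta N$ and letting $N\to\infty$ gives $V\ge L-C/\theta$, so $E_V$ is well defined. Let $\M_\theta(\Delta)$ be the set of probability measures that are supported in $\Delta$ and have a Lebesgue density bounded by $1/\theta$. Define
$$\En(\mu)=\begin{cases}E_V(\mu)&\text{if }\mu\in\M_\theta(\Delta),\\ \infty&\text{otherwise,}\end{cases}\qquad F_V^\theta=\inf_{\M(\R)}\En,\qquad I_V^\theta=\theta\,(\En-F_V^\theta).$$

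\begin{theorem}\label{ThmMain}
Let $\theta>0$ and suppose that Assumptions 1 and 2 hold. Then $Z_N<\infty$ for $N\ge N_0$, the constant $F_V^\theta$ is finite, and the laws of $\mu_N$ obey the LDP on $\M(\R)$ at speed $N^2$ with good rate function $I_V^\theta$. That is, $\{I_V^\theta\le M\}$ is compact for every $M\in\R$, and for every closed $\mathcal F\subseteq\M(\R)$ and open $\mathcal O\subseteq\M(\R)$,
$$\limsup_{N\to\infty}\frac{\log\PP_N^\theta(\mu_N\in\mathcal F)}{N^2}\le-\inf_{\mathcal F}I_V^\theta,\qquad \liminf_{N\to\infty}\frac{\log\PP_N^\theta(\mu_N\in\mathcal O)}{N^2}\ge-\inf_{\mathcal O}I_V^\theta .$$
\end{theorem}

\begin{remark}\label{RemDZ}
Theorem \ref{ThmMain} contains the main result of Dimitrov and Zhang, \cite[Theorem 1.3]{DZ23}. Their hypotheses are Assumption 1 and the following. The functions $V$ and $V_N$ are continuous, and $V-L$ is bounded below. For each $N\geq1$ there is $\theta_N'>1/2$ such that $\theta NV_N-(\theta_N'+(N-1)\theta)L$ is bounded below. Finally, at least one of two conditions holds:
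\begin{itemize}
\item[(a)] $\sup_\R|V_N-V|$ is finite for every $N$ and tends to $0$;
\item[(b)] $V_N\to V$ uniformly on compact sets, and there are $\xi,T>0$ with $V_N(x)\ge(1+\xi)L(x)$ for all $N$ and all $|x|\ge T$.
\end{itemize}
Either case implies Assumption 2. Under (a), the differences $V_N-V$ and $V_N-V_1$ are bounded uniformly in $N$. Hence $V_N\ge L-c$ and $\theta V_N\ge\theta_1'L-c$, with $c$ independent of $N$. Adding $(N-1)\theta$ times the first inequality to the second gives (\ref{Growth}) with $\gamma=\theta_1'$. Under (b), the $V_N$ are uniformly bounded on $[-T,T]$, so $V_N\ge(1+\xi)L-c$ on $\R$. This gives (\ref{Growth}) with $\gamma=1$ as soon as $N\theta\xi\ge1$.
\end{remark}

The LDP of \cite{DZ23} builds on the work of Johansson \cite{Joh00} and F\'eral \cite{Fer08} on discrete Coulomb gases. Related results are the LDP for the rightmost particle in \cite{DD22} and the deviation bounds for ensembles with several groups of particles in \cite[Chapter 4]{BGG26}. The only earlier proof of \cite[Theorem 1.3]{DZ23} that we know is the original one. For the upper bound it moves the measures to a circle, estimates the probabilities of small balls separately under (a) and (b), excludes limits outside $\M_\theta(\Delta)$ by a third argument, and concludes by a covering. For the lower bound it treats $a=b$ separately, pushes supports into the interior of $\Delta$, and estimates the energy near the diagonal with cutoffs. We replace these steps by three observations.
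\begin{enumerate}
\item Once a factor of total mass $e^{O(N\log N)}$ is removed from (\ref{PDef}), what remains is a pair energy with a nonnegative kernel. The upper bound for a closed set then needs only the least energy of a configuration in that set, and (a) and (b) need not be distinguished.
\item In terms of quantile functions, the inequalities that define $\WW_N$ and those that define $\M_\theta(\Delta)$ have the same form: a certain function is nondecreasing and takes values in an interval. Monotonicity survives pointwise limits, rounding and clipping, so we can pass between the two spaces in both directions.
\item In the same coordinates, (\ref{Spacing}) bounds the logarithmic singularity by one integrable function that does not depend on $N$.
\end{enumerate}
Apart from Stirling's formula and Helly's selection theorem, the proof uses only basic measure theory. The goodness of the rate function is proved along the way. The uniqueness and further properties of its minimizer, which belong to the separate result \cite[Theorem 1.1]{DZ23}, are neither used nor reproved.

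Several of our ingredients are borrowed. The splitting (\ref{Split}) of $k_V$ and the removal of an integrable one-particle factor appear in \cite{Har12,DZ23}. Deducing an LDP from $\Gamma$-convergence of energies is the scheme of \cite[Chapter 2]{Ser15}. Garc\'ia-Zelada \cite[Proposition 2.2 and Section 4.3]{GZ19} observed that tightness follows if the kernel diverges when {\em both} of its arguments do, and Lemma \ref{Liminf} uses this idea. Placing particles at quantiles is standard \cite{BG97,Joh00,Fer08,DZ23}, and Lemmas \ref{Recovery} and \ref{Truncation} play the roles of \cite[Lemmas 3.2 and 3.3]{DZ23}. Writing the logarithmic energy through monotone maps is familiar from optimal transport; see for example \cite{Blo04}.

\subsection{Outline}
Section \ref{Section2.1} expresses the weights (\ref{PDef}) through a nonnegative energy, and Section \ref{Section2.2} rewrites that energy with quantile functions. In Section \ref{Section3.1} we state three deterministic lemmas and deduce Theorem \ref{ThmMain} from them. Their proofs are in Section \ref{Section3.2}. Section \ref{Section4} gives an example that satisfies Assumption 2 but neither (a) nor (b).

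\section{Preliminary results}\label{Section2}

In Sections \ref{Section2} and \ref{Section3}, Assumptions 1 and 2 are in force and $N\ge N_0$. Adding $C/\theta$ to $V$ and to every $V_N$ affects none of the assertions of Theorem \ref{ThmMain}. We may therefore suppose that $C=0$.

\subsection{Well-posedness of $\PP_N^\theta$}\label{Section2.1}
Set
$$D(x,y)=\log\frac{\sqrt{1+x^2}\sqrt{1+y^2}}{|x-y|},\qquad W=V-L,\qquad W_N=\frac{\theta NV_N-(\gamma+(N-1)\theta)L}{(N-1)\theta}.$$
By Assumption 2, the functions $W_N$ and $W$ are continuous and nonnegative, and $W_N\to W$ uniformly on compact sets. We split $k_V$, and define a kernel $k_N$, as follows:
\begin{equation}\label{Split}
k_V(x,y)=D(x,y)+\frac{W(x)+W(y)}2,\qquad k_N(x,y)=D(x,y)+\frac{W_N(x)+W_N(y)}2 .
\end{equation}
Then
\begin{equation}\label{KConv}
k_N(x_N,y_N)\to k_V(x,y)\qquad\text{whenever $x_N\to x\in\R$, $y_N\to y\in\R$ and $x\ne y$.}
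\end{equation}

\begin{lemma}\label{Kernel}
For real $x\neq y$ we have, with $\log^+u=\log\max(u,1)$,
$$\log^+\frac{\min(|x|,|y|)}2\le D(x,y)\le L(y)+\log\Big(1+\frac1{|x-y|}\Big).$$
In particular, $k_V$ and $k_N$ are nonnegative.
\end{lemma}

\begin{proof}
Write $\langle x\rangle=\sqrt{1+x^2}$. The lower bound follows from the Cauchy--Schwarz inequality $|x-y|\le\langle x\rangle\langle y\rangle$ and from $|x-y|\min(|x|,|y|)\le2|x||y|\le 2\langle x\rangle\langle y\rangle$. The upper bound follows from $\langle x\rangle\le\langle y\rangle+|x-y|\le\langle y\rangle(1+|x-y|)$.
\end{proof}

For $\ell\in\WW_N$ put $x_i=\ell_i/N$ and define
\begin{gather*}
w_N(\ell)=N^{-\theta N(N-1)}\prod_{i<j}Q_\theta(\ell_i-\ell_j)\prod_{i}e^{-\theta NV_N(x_i)},\\
H_N(\ell)=\frac1{N^2}\sum_{i\ne j}k_N(x_i,x_j)\geq0,\qquad \pi_N(\ell)=\prod_{i}(1+x_i^2)^{-\gamma}.
\end{gather*}
Thus $w_N$ is a constant multiple of the weight in (\ref{PDef}).

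\begin{lemma}\label{Weights}
With implied constants that depend only on $\theta$ and $\gamma$,
$$w_N(\ell)=e^{-\theta N^2H_N(\ell)+O(N\log N)}\,\pi_N(\ell)\quad\text{for all $\ell\in\WW_N$},\qquad \sum_{\ell\in\WW_N}\pi_N(\ell)\le e^{O(N\log N)}.$$
In particular, $0<Z_N<\infty$.
\end{lemma}

\begin{proof}
The function $Q_\theta$ is positive and continuous on $[\theta,\infty)$, and Stirling's formula gives $Q_\theta(x)=x^{2\theta}(1+O(1/x))$ as $x\to\infty$. Hence $\log Q_\theta(x)=2\theta\log x+O(1/x)$ on all of $[\theta,\infty)$. By (\ref{Spacing}) we have $\sum_{i<j}(\ell_i-\ell_j)^{-1}=O(N\log N)$, and so
$$\log w_N(\ell)=\theta\sum_{i\ne j}\log|x_i-x_j|-\sum_i\theta NV_N(x_i)+O(N\log N).$$
Substituting $\theta NV_N=(N-1)\theta(L+W_N)+\gamma L$ gives the first claim.

The function $f(x)=(1+x^2)^{-\gamma}$ is integrable, at most $1$, and decreasing in $|x|$. Therefore $\sum_{n\in\Z}f((n+u)/N)\le2+N\int_\R f$ for every $u\in\R$. Summing each $\ell_i$ over its whole lattice gives $\sum_\ell\pi_N(\ell)\le(2+N\int_\R f)^N$.
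\end{proof}

\subsection{Quantile functions}\label{Section2.2}
For measurable $q:(0,1)\to\R$, let $\Law(q)$ be the image under $q$ of Lebesgue measure on $(0,1)$. If $q_n\to q$ almost everywhere, then $\Law(q_n)\to\Law(q)$ in $\M(\R)$ by bounded convergence. Also,
\begin{equation}\label{EInt}
E_V(\Law(q))=\int_0^1\!\!\int_0^1k_V(q(s),q(t))\,ds\,dt .
\end{equation}

\begin{lemma}\label{Dictionary}
A measure $\mu$ belongs to $\M_\theta(\Delta)$ if and only if $\mu=\Law(q)$, where $q(s)=g(s)+\theta s$ for some nondecreasing $g:(0,1)\to[a,b]\cap\R$. If $\mu\in\M_\theta(\Delta)$ has compact support, then $g$ can be taken bounded.
\end{lemma}

\begin{proof}
A function $q$ of this form takes values in $\Delta$ and satisfies $|q(s)-q(t)|\ge\theta|s-t|$. The preimage under $q$ of an interval of length $r$ thus has measure at most $r/\theta$. Hence $\Law(q)\in\M_\theta(\Delta)$.

Conversely, let $\mu\in\M_\theta(\Delta)$, let $q(s)=\inf\{x:\mu((-\infty,x])\ge s\}$ be its quantile function, and put $g(s)=q(s)-\theta s$. Then $\mu=\Law(q)$, and $g$ is bounded if $\mu$ has compact support. Since $\mu$ has no atoms, $\mu((-\infty,q(s)])=s$. For $0<s<t<1$, the bounds on the density and the support of $\mu$ give
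$$\theta s\le q(s)-a,\qquad\theta(t-s)\le q(t)-q(s),\qquad\theta(1-t)\le b+\theta-q(t).$$
These three inequalities say that $a\le g(s)\le g(t)\le b$.
\end{proof}

Configurations have a parallel description. For $\ell\in\WW_N$ and $s\in(0,1)$, define the step functions
\begin{equation}\label{Steps}
g_\ell(s)=\frac{\lambda_{N-\lfloor Ns\rfloor}}N,\qquad q_\ell(s)=\frac{\ell_{N-\lfloor Ns\rfloor}}N=g_\ell(s)+\theta\,\frac{\lfloor Ns\rfloor}N .
\end{equation}
Then $g_\ell$ is nondecreasing with values in $[a_N/N,b_N/N]$, and $\mu[\ell]=\Law(q_\ell)$. Moreover,
\begin{equation}\label{HInt}
H_N(\ell)=\int_0^1\!\!\int_0^1h_\ell(s,t)\,ds\,dt,\qquad h_\ell(s,t)=\begin{cases}k_N(q_\ell(s),q_\ell(t))&\text{if }\lfloor Ns\rfloor\ne\lfloor Nt\rfloor,\\0&\text{otherwise.}\end{cases}
\end{equation}
For fixed $s\ne t$, the first case in (\ref{HInt}) applies for all large $N$.

\section{LDP for $\mu_N$}\label{Section3}

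This section proves Theorem \ref{ThmMain}. The analytic work consists of passing to the limit from (\ref{HInt}) to (\ref{EInt}), once by Fatou's lemma and once by dominated convergence.

\subsection{Proof of Theorem \ref{ThmMain}}\label{Section3.1}
We need three lemmas, whose proofs are in Section \ref{Section3.2}.

\begin{lemma}\label{Liminf}
Let $\ell^N\in\WW_N$ be given for infinitely many $N$, and suppose that $\limsup H_N(\ell^N)\le M<\infty$ along these $N$. Then a subsequence of $\mu[\ell^N]$ converges to some $\mu\in\M(\R)$ with $\En(\mu)\le M$.
\end{lemma}

\begin{lemma}\label{Recovery}
If $\mu\in\M_\theta(\Delta)$ has compact support, then there are $\ell^N\in\WW_N$, $N\geq N_0$, such that
$$\mu[\ell^N]\to\mu,\qquad H_N(\ell^N)\to E_V(\mu)<\infty,\qquad\sup_{N,i}|\ell_i^N|/N<\infty .$$
\end{lemma}

\begin{lemma}\label{Truncation}
For every $\mu\in\M_\theta(\Delta)$ there are compactly supported $\nu_n\in\M_\theta(\Delta)$ such that $\nu_n\to\mu$ and $\limsup_nE_V(\nu_n)\le E_V(\mu)$.
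\end{lemma}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
We have $Z_N<\infty$ by Lemma \ref{Weights} and $F_V^\theta\ge0$ by Lemma \ref{Kernel}. The set $\Delta$ contains an interval of length $\theta$, and the uniform measure on that interval has finite energy. So $F_V^\theta<\infty$.

For $\mathcal A\subseteq\M(\R)$, let $S_N(\mathcal A)$ be the sum of $w_N(\ell)$ over all $\ell\in\WW_N$ with $\mu[\ell]\in\mathcal A$. We will show that, for closed $\mathcal F$ and open $\mathcal O$,
\begin{equation}\label{Bounds}
\limsup_{N\to\infty}\frac{\log S_N(\mathcal F)}{N^2}\le-\theta\inf_{\mathcal F}\En,\qquad\liminf_{N\to\infty}\frac{\log S_N(\mathcal O)}{N^2}\ge-\theta\inf_{\mathcal O}\En .
\end{equation}
Applied to the whole space, (\ref{Bounds}) gives $N^{-2}\log S_N(\M(\R))\to-\theta F_V^\theta$. Since $\PP_N^\theta(\mu_N\in\mathcal A)=S_N(\mathcal A)/S_N(\M(\R))$, both inequalities of the theorem follow. Steps 1 and 2 prove (\ref{Bounds}), and Step 3 shows that the rate function is good.

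\medskip
\noindent{\bf Step 1.} Let $m_N=\inf\{H_N(\ell):\ell\in\WW_N,\ \mu[\ell]\in\mathcal F\}$, where $\inf\emptyset=\infty$. By Lemma \ref{Weights},
$$S_N(\mathcal F)\le e^{-\theta N^2m_N+O(N\log N)} .$$
Suppose that $\liminf m_N<M<\infty$. For infinitely many $N$ there is then an $\ell^N\in\WW_N$ with $\mu[\ell^N]\in\mathcal F$ and $H_N(\ell^N)\le M$. Lemma \ref{Liminf} provides a limit point $\mu$ with $\En(\mu)\le M$, and $\mu\in\mathcal F$ because $\mathcal F$ is closed. Hence $\inf_{\mathcal F}\En\le\liminf m_N$, which gives the first inequality in (\ref{Bounds}).

\medskip
\noindent{\bf Step 2.} Let $\mu\in\mathcal O\cap\M_\theta(\Delta)$ have compact support, and take $\ell^N$ from Lemma \ref{Recovery}. Then $\log\pi_N(\ell^N)=O(N)$, and $\mu[\ell^N]\in\mathcal O$ for large $N$. By Lemma \ref{Weights},
$$\liminf_{N\to\infty}\frac{\log S_N(\mathcal O)}{N^2}\ge\lim_{N\to\infty}\frac{\log w_N(\ell^N)}{N^2}=-\theta E_V(\mu).$$
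Since $\mathcal O$ is open, Lemma \ref{Truncation} shows that the infimum of $E_V(\mu)$ over such $\mu$ equals $\inf_{\mathcal O}\En$. This gives the second inequality in (\ref{Bounds}).

\medskip
\noindent{\bf Step 3.} Let $M\in\R$, and let $\rho_1,\rho_2,\dots$ satisfy $\En(\rho_n)\le M$. Fix a metric $d$ for the topology of $\M(\R)$. Applying Lemma \ref{Truncation} and then Lemma \ref{Recovery} to each $\rho_n$, we find $N_1<N_2<\cdots$ and $\ell^{N_n}\in\WW_{N_n}$ with
$$d(\mu[\ell^{N_n}],\rho_n)\le1/n,\qquad H_{N_n}(\ell^{N_n})\le M+1/n .$$
By Lemma \ref{Liminf}, a subsequence of $\mu[\ell^{N_n}]$, and hence of $\rho_n$, converges to a point of $\{\En\le M\}$. So the level sets of $\En$, and therefore those of $I_V^\theta$, are compact.
\end{proof}

\subsection{Proof of technical lemmas}\label{Section3.2}
For a sequence of configurations $\ell^N\in\WW_N$, we abbreviate the functions $g_{\ell^N},q_{\ell^N},h_{\ell^N}$ from (\ref{Steps}) and (\ref{HInt}) to $g_N,q_N,h_N$.

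\begin{proof}[Proof of Lemma \ref{Liminf}]
Helly's selection theorem states that a uniformly bounded sequence of nondecreasing functions on an interval has a subsequence that converges at every point. Apply it to $\arctan g_N$. Along a subsequence, $g_N$ then converges pointwise to a nondecreasing function $g:(0,1)\to[a,b]$, which might take the values $\pm\infty$. By (\ref{Steps}), $q_N(s)\to q(s):=g(s)+\theta s$ for every $s$. Since $h_N\ge0$, Fatou's lemma along this subsequence gives
\begin{equation}\label{Fatou}
\int_0^1\!\!\int_0^1\liminf_{N}h_N(s,t)\,ds\,dt\le M .
\end{equation}

Let $A=\{s:|g(s)|=\infty\}$. For distinct $s,t\in A$, the lower bound in Lemma \ref{Kernel} shows that $h_N(s,t)\to\infty$. By (\ref{Fatou}), $A\times A$ has measure zero, and hence so does $A$. As $g$ is monotone on an open interval, $A$ must be empty.

Thus $g$ is finite, $\mu:=\Law(q)$ lies in $\M_\theta(\Delta)$ by Lemma \ref{Dictionary}, and $\mu[\ell^N]\to\mu$. For $s\ne t$ we have $q(s)\ne q(t)$, so $h_N(s,t)\to k_V(q(s),q(t))$ by (\ref{KConv}). In view of (\ref{EInt}), inequality (\ref{Fatou}) now reads $E_V(\mu)\le M$.
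\end{proof}

\begin{proof}[Proof of Lemma \ref{Recovery}]
Write $\mu=\Law(q)$ with $q(s)=g(s)+\theta s$ as in Lemma \ref{Dictionary}, where $g$ is bounded. We round $Ng$ and clip it to the allowed range:
$$\lambda^N_{N-j}=\max\Big\{a_N,\ \min\Big\{b_N,\ \Big\lfloor Ng\Big(\frac{j+1/2}N\Big)\Big\rfloor\Big\}\Big\},\qquad j=0,\dots,N-1 .$$
These are integers in $[a_N,b_N]$ that are nondecreasing in $j$, so they define a configuration $\ell^N\in\WW_N$. For all $s\in(0,1)$,
$$\Big|g_N(s)-g\Big(\frac{\lfloor Ns\rfloor+1/2}N\Big)\Big|\le\frac1N+\max\Big\{0,\ \frac{a_N}N-\inf g,\ \sup g-\frac{b_N}N\Big\}.$$
The right side tends to $0$ because $a\le g\le b$. Hence the $q_N$ are uniformly bounded, which is the third claim. Also $q_N\to q$ at every continuity point of $g$, and so almost everywhere. It follows that $\mu[\ell^N]\to\mu$ and, by (\ref{KConv}), that $h_N(s,t)\to k_V(q(s),q(t))$ for almost every $(s,t)$.

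It remains to dominate $h_N$. If $r=\big|\lfloor Ns\rfloor-\lfloor Nt\rfloor\big|\ge1$, then $N|s-t|\le r+1\le2r$, and (\ref{Spacing}) gives
$$|q_N(s)-q_N(t)|\ge\theta r/N\ge\theta|s-t|/2 .$$
The functions $L\circ q_N$ and $W_N\circ q_N$ are bounded uniformly in $N$. The upper bound in Lemma \ref{Kernel} therefore yields
$$0\le h_N(s,t)\le c+\log\Big(1+\frac2{\theta|s-t|}\Big),$$
with $c$ independent of $N$, $s$ and $t$. The right side is integrable on $(0,1)^2$. By (\ref{EInt}), (\ref{HInt}) and dominated convergence, $H_N(\ell^N)\to E_V(\mu)<\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Truncation}]
If $\Delta$ is bounded, take $\nu_n=\mu$. Otherwise $\Delta$ contains a compact interval $J$ of length $2\theta$. Let $\sigma$ be the measure with density $\theta^{-1}\mathbf 1_J$, which has mass $2$, and set
$$\epsilon_n=\mu(\R\setminus[-n,n]),\qquad\nu_n=\frac{\mu|_{[-n,n]}+\epsilon_n\sigma}{1+\epsilon_n}.$$
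The numerator has mass $1+\epsilon_n$ and density at most $(1+\epsilon_n)/\theta$. So $\nu_n$ is a compactly supported element of $\M_\theta(\Delta)$, and $\nu_n\to\mu$ because $\epsilon_n\to0$. By the upper bound in Lemma \ref{Kernel},
$$B:=\sup_{x\in\R}\int D(x,y)\,\sigma(dy)\le\int L\,d\sigma+2\log2+\frac1\theta\int_{-1}^1\log\Big(1+\frac1{|u|}\Big)du<\infty .$$
Since $D,W\ge0$ and $\nu_n\le\mu+\epsilon_n\sigma$, the splitting (\ref{Split}) gives
$$E_V(\nu_n)=\iint D\,d\nu_n\,d\nu_n+\int W\,d\nu_n\le E_V(\mu)+2\epsilon_nB+2\epsilon_n^2B+\epsilon_n\int W\,d\sigma .$$
Letting $n\to\infty$ completes the proof.
\end{proof}

\section{Applications}\label{Section4}

By Remark \ref{RemDZ}, Theorem \ref{ThmMain} applies to the Jack measures and the discrete Cauchy ensembles of \cite[Section 4]{DZ23}. The latter have $V_N=L$ and require $\theta>1/2$. Assumption 2 also admits Cauchy-type weights for every $\theta>0$.

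\begin{corollary}\label{Cauchy}
Let $\theta>0$, $\gamma>1/2$, $a_N=-\infty$ and $b_N=\infty$. Give $\ell\in\WW_N$ probability proportional to
$$\prod_{1\le i<j\le N}Q_\theta(\ell_i-\ell_j)\prod_{i=1}^N\big(1+\ell_i^2/N^2\big)^{-\gamma-(N-1)\theta}.$$
Then the laws of $\mu_N$ obey the LDP on $\M(\R)$ at speed $N^2$ with good rate function $I_V^\theta$, where $V=L$ and $\Delta=\R$.
\end{corollary}

\begin{proof}
This is (\ref{PDef}) with $V_N=\big(1+\frac{\gamma-\theta}{\theta N}\big)L$. These potentials converge to $L$ uniformly on compact sets and satisfy (\ref{Growth}) with $C=0$, so Theorem \ref{ThmMain} applies.
\end{proof}

\begin{remark}
The case $\gamma=\theta$ is the ensemble of \cite[Section 4.2]{DZ23}. When $\gamma\ne\theta$, condition (a) of Remark \ref{RemDZ} fails because $V_N-L$ is unbounded, and condition (b) fails because the limiting potential is $L$. Thus Assumption 2 is strictly weaker than the hypotheses listed in that remark.
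\end{remark}

\begin{thebibliography}{BGG26}

\bibitem[AGZ10]{AGZ10} G. W. Anderson, A. Guionnet and O. Zeitouni. {\em An introduction to random matrices}. Cambridge University Press, 2010.

\bibitem[BG97]{BG97} G. Ben Arous and A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. {\em Probab. Theory Related Fields} 108 (1997), 517--542.

\bibitem[Blo04]{Blo04} G. Blower. Displacement convexity for the generalized orthogonal ensemble. {\em J. Stat. Phys.} 116 (2004), 1359--1387.

\bibitem[BGG17]{BGG17} A. Borodin, V. Gorin and A. Guionnet. Gaussian asymptotics of discrete $\beta$-ensembles. {\em Publ. Math. IH\'ES} 125 (2017), 1--78.

\bibitem[BGG26]{BGG26} G. Borot, V. Gorin and A. Guionnet. Macroscopic asymptotics in discrete beta-ensembles and random tilings. arXiv:2601.16377, 2026.

\bibitem[DD22]{DD22} S. Das and E. Dimitrov. Large deviations for discrete $\beta$-ensembles. {\em J. Funct. Anal.} 283 (2022). arXiv:2103.15227.

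\bibitem[DZ23]{DZ23} E. Dimitrov and H. Zhang. A global large deviation principle for discrete $\beta$-ensembles. {\em Electron. J. Probab.} 28 (2023), no.~105, 1--28. arXiv:2203.03026. Our references are to the arXiv text.

\bibitem[DLR20]{DLR20} P. Dupuis, V. Laschos and K. Ramanan. Large deviations for configurations generated by Gibbs distributions with energy functionals consisting of singular interaction and weakly confining potentials. {\em Electron. J. Probab.} 25 (2020). arXiv:1511.06928.

\bibitem[F\'er08]{Fer08} D. F\'eral. On large deviations for the spectral measure of discrete Coulomb gas. In {\em S\'eminaire de Probabilit\'es XLI}, Lecture Notes in Math. 1934, Springer, 2008, 19--49.

\bibitem[GZ19]{GZ19} D. Garc\'ia-Zelada. A large deviation principle for empirical measures on Polish spaces: application to singular Gibbs measures on manifolds. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.} 55 (2019). arXiv:1703.02680.

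\bibitem[Har12]{Har12} A. Hardy. A note on large deviations for 2D Coulomb gas with weakly confining potential. {\em Electron. Commun. Probab.} 17 (2012). arXiv:1202.2809.

\bibitem[Joh00]{Joh00} K. Johansson. Shape fluctuations and random matrices. {\em Comm. Math. Phys.} 209 (2000), 437--476.

\bibitem[Ser15]{Ser15} S. Serfaty. {\em Coulomb gases and Ginzburg--Landau vortices}. Zurich Lectures in Advanced Mathematics, European Mathematical Society, 2015.

\end{thebibliography}

\end{document}
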